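\documentclass[1p,final]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\begin{frontmatter}

\title{A size bound for codebooks from $\Z_4$-valued quadratic forms in an odd number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Codebooks with small crosscorrelation amplitude are used in communications and in compressed sensing. Generalized bent $\Z_4$-valued quadratic forms in $m$ variables give $(K^2+K,K)$ codebooks, $K=2^m$, whose amplitude $1/\sqrt K$ meets the Levenshtein bound. This paper bounds the size that the same construction can reach before the amplitude doubles. Let $m$ be odd, and consider a codebook that consists of the standard basis and of full bases attached to $\Z_4$-valued quadratic forms. We show that if its amplitude is less than $2/\sqrt K$, then it has $O(K^{2.772})$ codewords. The earlier bound has order $K^3$. This follows from a bound for rank-distance codes that need not be additive. For every even prime power $q$ and every odd $m\ge 13$, a set of symmetric $m\times m$ matrices over $\F_q$ with minimum rank distance at least $m-1$ has fewer than $q^{1.772m}$ elements, where earlier bounds have order $q^{2m}$. We do not know whether the new exponent is sharp. We also show that, for every $m\ge3$, adding one quadratic codeword to an optimal $(K^2+K,K)$ codebook from this construction at least doubles its amplitude.
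\end{abstract}

\end{frontmatter}

\section{Introduction}

An $(N,K)$ codebook is a set $\mathcal C=\{\mathbf c_0,\ldots,\mathbf c_{N-1}\}$ of unit vectors in $\mathbb C^K$. In code division multiple access and in compressed sensing one wants $N$ to be large and the maximum crosscorrelation amplitude
$$
I_{max}(\mathcal C)=\max_{i\ne j}|\mathbf c_i\mathbf c_j^H|
$$
to be small. Two classical bounds limit what is possible:
\begin{itemize}
\item the Welch bound \cite{W74}: $I_{max}(\mathcal C)\ge\sqrt{\frac{N-K}{(N-1)K}}$ for $N\ge K$;
\item the Levenshtein bound \cite{L83}: $I_{max}(\mathcal C)\ge\sqrt{\frac{2N-K^2-K}{(N-K)(K+1)}}$ for $N>K^2$.
\end{itemize}
For $K\ge2$, both right-hand sides stay below $\sqrt{2/K}$, however large $N$ is.

Let $K=2^m$. Every $\Z_4$-valued quadratic form in $m$ variables gives an orthonormal basis of $\mathbb C^K$. We call a union of such bases with the standard basis a \emph{quadratic codebook}; see (\ref{codebook}) below. This is the construction of \cite{CCKS97,HY17,QMT19}. Its amplitude is one of $1/\sqrt K$, $\sqrt{2/K}$, $2/\sqrt K,\ldots$, and the following is known about the first three values.
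\begin{itemize}
\item $I_{max}=1/\sqrt K$. The largest size is $K^2+K$, and it meets the Levenshtein bound \cite{CCKS97}. Heng and Yue \cite{HY17} obtained such codebooks from generalized bent forms, and Qi, Mesnager and Tang \cite{QMT19} extended their family by means of chains of subfields.
\item $I_{max}\le\sqrt{2/K}$. Size $2K^2+K$ is attained, and it is the largest size for even $m$ \cite{S10,S20}. For odd $m$ the known upper bound has order $K^3$.
\item $I_{max}\le 2/\sqrt K$. Size $K^3+K$ is attained for $m\ge3$ \cite{HKCSS94,S09}, and it is the largest size for odd $m$ \cite{S10,S20}.
\end{itemize}
So the first open case beyond the codebooks of \cite{HY17,QMT19} is $I_{max}=\sqrt{2/K}$ with $m$ odd. A family of size $cK^3$ in this case, with $c>0$ fixed, would meet the Levenshtein bound asymptotically, and the known bounds leave room for one. We show that there is no such family.

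The question is one about rank-distance codes. Let $\Sym(m,q)$ be the set of symmetric $m\times m$ matrices over $\F_q$. A subset $X$ is a \emph{$d$-code} if the difference of any two distinct elements has rank at least $d$. Schmidt \cite{S10,S15,S20} determined the largest size of a $d$-code when $d$ is odd, and the largest size of an additive $d$-code for all $d$. For even $d$ the general problem is open; see \cite{Sh19,TZ25}. For odd $m$ and $d=m-1$ the situation is as follows.
\begin{itemize}
\item The largest additive codes have size $q^{m+1}$. For $m=3$ there are larger non-additive codes \cite{CMP20,MZ26,S20}.
\item Every code has size at most $q^{2m}$, by the bound for $d=m-2$. Linear programming gains a factor of about $q+1$ when $q$ is odd \cite{S15}. Related bounds are given in \cite{SW23} for polar spaces and in \cite{CMP20} for $d=2$. As far as we know, all earlier bounds have order $q^{2m}$ when $q$ is fixed and $m$ grows.
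\end{itemize}

This paper lowers the exponent in characteristic two. Put
\begin{equation}\label{beta}
\beta_m=\tfrac14(2+\sqrt2)^{m+1}+7m\,2^m .
\end{equation}
We prove that for $q=2^e$ and odd $m\ge3$ every $(m-1)$-code in $\Sym(m,q)$ has at most $\beta_m^{\,e}$ elements (Theorem \ref{main}). This is less than $q^{2m}/(q+1)$ for $m\ge9$, and less than $q^{1.772m}$ for $m\ge13$. For odd $m$ it follows that a quadratic codebook with $I_{max}<2/\sqrt K$ has $O(K^{2.772})$ codewords, and that $2/\sqrt K$ is exactly the least amplitude of a quadratic codebook of any admissible size $N$ with $(\beta_m+1)K<N\le K^3+K$ (Theorem \ref{maincode}). We also prove that, for $m\ge3$, none of the optimal codebooks of \cite{HY17,QMT19} can take one more quadratic codeword and keep its amplitude below $2/\sqrt K$ (Proposition \ref{extend}).

The proof is a rank argument of the kind used by Haemers \cite{H79} and, in polar spaces, by Blokhuis and Moorhouse \cite{BM95} and by Ihringer, Sin and Xiang \cite{ISX18}. The last two papers treat ovoids and partial spreads, where the relation to be detected is general position. Here we need a function that vanishes at corank $0$ and also at corank $1$. We obtain it as the trace of the Frobenius map on the Pfaffian complex of Buchsbaum and Eisenbud \cite{BE77}, in the spirit of Fulton's fixed point formula \cite{F78}. Its main term is a sum over cycles of a graph. We bound the rank of that term with a theorem of Cygan, Kratsch and Nederlof \cite{CKN18}, whose Hamiltonicity algorithm has the same constant $2+\sqrt2$. Apart from standard facts, their theorem is the only result that the proof of the bound takes from the literature.

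Section 2 collects the facts that we need on quadratic forms, codebooks, matchings and ranks. Section 3 proves the bounds. Section 4 concludes the paper.

\section{Preliminaries}

Throughout, $q=2^e$ and $[m]=\{1,\ldots,m\}$. The corank of an $m\times m$ matrix is $m$ minus its rank.

\subsection{$\Z_4$-valued quadratic forms}

We identify the Teichm\"uller set used in \cite{HY17,QMT19} with $\F_2^m$. A \emph{$\Z_4$-valued quadratic form} with matrix $M\in\Sym(m,2)$ is a map $Q:\F_2^m\to\Z_4$ such that
$$
Q(x+y)=Q(x)+Q(y)+2\,x^TMy\qquad\text{for all }x,y\in\F_2^m .
$$
Every $M$ is the matrix of some form $Q$, and the forms with matrix $M$ are the $2^m$ maps $Q(x)+2\lambda^Tx$ with $\lambda\in\F_2^m$. The Walsh transform of $Q$ is
$$
\chi_Q(\lambda)=\sum_{x\in\F_2^m}(\sqrt{-1})^{Q(x)+2\lambda^Tx},
$$
and $Q$ is \emph{generalized bent} if $|\chi_Q(\lambda)|=2^{m/2}$ for all $\lambda$. The next lemma is well known \cite{S09}.

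\begin{lemma}\label{walsh}
If the matrix of $Q$ has corank $c$, then $\max_\lambda|\chi_Q(\lambda)|=2^{(m+c)/2}$.
\end{lemma}
\begin{proof}
Let $M$ be the matrix of $Q$. The defining identity gives
$$
|\chi_Q(\lambda)|^2=2^m\sum_{y\in\ker M}(\sqrt{-1})^{Q(y)}(-1)^{\lambda^Ty}.
$$
The map $y\mapsto(\sqrt{-1})^{Q(y)}$ is a character of $\ker M$. So the last sum is $0$ or $2^c$, and it is $2^c$ for some $\lambda$.
\end{proof}

\subsection{Codebooks from $\Z_4$-valued quadratic forms}

Let $K=2^m$. The \emph{quadratic codeword} of $Q$ is $\mathbf c_Q=K^{-1/2}\big((\sqrt{-1})^{Q(x)}\big)_{x\in\F_2^m}$. For $M\in\Sym(m,2)$, let $\mathcal B_M$ be the set of the codewords of all forms with matrix $M$. It is an orthonormal basis. Let $E_K$ be the standard basis. For $X\subseteq\Sym(m,2)$ with $|X|\ge2$, the \emph{quadratic codebook} of $X$ is
\begin{equation}\label{codebook}
\mathcal C_X=E_K\cup\bigcup_{M\in X}\mathcal B_M .
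\end{equation}
It is a $((|X|+1)K,K)$ codebook with alphabet size at most $6$. If $\mathbf c\in\mathcal B_M$ and $M+M'$ has corank $c$, then Lemma \ref{walsh} gives
\begin{equation}\label{corr}
\max_{\mathbf c'\in\mathcal B_{M'}}|\mathbf c\,\mathbf c'^H|=\sqrt{2^c/K}.
\end{equation}
Hence $I_{max}(\mathcal C_X)<2/\sqrt K$ if and only if $X$ is an $(m-1)$-code. The optimal codebooks of \cite{HY17,QMT19} are codebooks $\mathcal C_X$ in which $X$ is an $m$-code of size $2^m$.

\subsection{Symmetric matrices and matchings}

For $M\in\Sym(m,q)$, define a column vector $u=u(M)$ and a matrix $A=A(M)$ by
$$
u_i=\sqrt{M_{ii}},\qquad A=M+uu^T .
$$
The map $M\mapsto u$ is additive. The matrix $A$ is alternating, that is, symmetric with zero diagonal. We write $M_S$ for the principal submatrix indexed by $S\subseteq[m]$, and $\det M_\emptyset=1$.

A \emph{matching of $S$} is a partition of $S$ into pairs and singletons. A pair $\{i,j\}$ has weight $M_{ij}$, a singleton $\{i\}$ has weight $u_i$, and a matching has the product of the weights of its blocks. Let $\pi_S(M)$ be the sum of the weights of all matchings of $S$.

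Let $R=\F_q[z_1,\ldots,z_m]/(z_1^2,\ldots,z_m^2)$ and $z^S=\prod_{i\in S}z_i$. For $f\in R$, let $\tau(f)$ be the coefficient of $z^{[m]}$ in $f$. Put
$$
\Pi(M)=\prod_i(1+u_iz_i)\prod_{i<j}(1+M_{ij}z_iz_j)=\sum_{S\subseteq[m]}\pi_S(M)\,z^S .
$$
The following lemma collects standard Pfaffian identities in characteristic two.

\begin{lemma}\label{pf}
Let $M,M',M''\in\Sym(m,q)$, $A=A(M)$ and $S\subseteq[m]$.
\begin{itemize}
\item[(a)] $\pi_S(M)^2=\det M_S$.
\item[(b)] $\Pi(M'+M'')=\Pi(M')\Pi(M'')$. Consequently
$$\det(M'+M'')_S=\sum_{T\subseteq S}\det M'_T\,\det M''_{S\setminus T}.$$
\item[(c)] If $|S|$ is even, then $\pi_S(M)=\pi_S(A)$.
\item[(d)] The sum $\sum_{j\in S}A_{ij}\pi_{S\setminus\{j\}}(A)$ equals $\pi_{S\cup\{i\}}(A)$ if $i\notin S$, and $0$ if $i\in S$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) In the expansion of $\det M_S$, a permutation cancels with its inverse unless the two are equal. The remaining terms are the squares of the weights of the matchings of $S$.

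(b) If $z^2=0$, then $(1+az)(1+bz)=1+(a+b)z$. This gives the first identity. For the second, square the coefficients of $z^S$ and use (a).

(c) By (a), $\Pi(uu^T)=1+\sum_iu_iz_i$. So $\Pi(M)=\Pi(A)(1+\sum_iu_iz_i)$ by (b). All terms of $\Pi(A)$ have even degree, because singletons have weight $0$ for $A$.

(d) If $i\notin S$, sort the matchings of $S\cup\{i\}$ by the partner of $i$. If $i\in S$, the same expansion turns the sum into $\sum A_{ij}A_{ij'}\pi_{S\setminus\{i,j,j'\}}(A)$, taken over ordered pairs of distinct $j,j'\in S\setminus\{i\}$. These terms cancel in pairs.
\end{proof}

\subsection{Ranks of functions}

For a function $f:\Sym(m,q)\to\F_q$, let $\rk(f)$ be the rank of the matrix $\big(f(M'+M'')\big)_{M',M''}$. It is the least number of products $a(M')b(M'')$ whose sum is $f(M'+M'')$. Therefore
\begin{equation}\label{rules}
\rk(f+g)\le\rk(f)+\rk(g),\qquad \rk(fg)\le\rk(f)\,\rk(g),\qquad \rk(f^2)\le\rk(f).
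\end{equation}
Since $q-1=1+2+\cdots+2^{e-1}$, we also have $\rk(f^{q-1})\le\rk(f)^e$.

For even $t\ge2$, let $H_t$ be the matrix whose rows and columns are indexed by the partitions of a $t$-set into pairs. Its entry $H_t(\alpha,\gamma)$ is $1$ if $\alpha$ and $\gamma$ together form a single cycle through all $t$ points, and $0$ otherwise. For $t=2$ the doubled edge counts as a cycle, so $H_2=(1)$. The following theorem is due to Cygan, Kratsch and Nederlof \cite{CKN18}.

\begin{theorem}\label{ckn}
The rank of $H_t$ over $\F_2$ is at most $2^{t/2-1}$.
\end{theorem}

\section{Bounds on codebooks from $\Z_4$-valued quadratic forms}

In this section we construct a function of small rank that vanishes on all matrices of corank at most $1$ but not at the zero matrix. We then deduce the bounds.

Let $m\ge3$ be odd. For a matrix or vector $Y$, let $Y^{(s)}$ be obtained by raising every entry to the power $s$. For $M\in\Sym(m,q)$ and $A=A(M)$, put
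$$
r_i=\pi_{[m]\setminus\{i\}}(M),\qquad P_{jkl}=\pi_{[m]\setminus\{j,k,l\}}(M),
$$
where $P_{jkl}=0$ unless $j,k,l$ are distinct. By Lemma \ref{pf}(c), we may replace $M$ by $A$ in these two definitions. Let $r$ be the column vector $(r_i)$ and $D=\mathrm{diag}(r_1,\ldots,r_m)$. Define an $m\times m$ matrix $\Psi$ and a scalar $h$ by
$$
\Psi_{jk}=\sum_{i<l}A_{ik}A_{lk}P_{jil},\qquad h=\sum_{k<l}A_{kl}\,r_kr_l .
$$
Our function is
\begin{equation}\label{G}
G(M)=1+\sum_{i=1}^m r_i^{\,q-1}+\tr\big(\Psi\,\Psi^{(2)}\Psi^{(4)}\cdots\Psi^{(2^{e-1})}\big)+h^{q-1}.
\end{equation}
We need five lemmas. The first two determine where $G$ vanishes, and the other three bound its rank.

\begin{lemma}\label{ident}
We have $Ar=0$, $\ A\Psi=DA^{(2)}$ and $\ \Psi r^{(2)}=h\,r$.
\end{lemma}
\begin{proof}
Lemma \ref{pf}(d) with $S=[m]$ gives $Ar=0$. With $S=[m]\setminus\{k,l\}$ it gives
\begin{equation}\label{AP}
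\sum_jA_{sj}P_{jkl}=\delta_{sk}r_l+\delta_{sl}r_k .
\end{equation}
This also holds for $k=l$, when both sides are zero. Hence
$$
(A\Psi)_{sk}=\sum_{i<l}A_{ik}A_{lk}(\delta_{si}r_l+\delta_{sl}r_i)=A_{sk}\sum_{l\ne s}A_{lk}r_l=A_{sk}^2\,r_s ,
$$
where the last step uses $Ar=0$. This is the second identity.

For the third, fix $j$. Let $B=(P_{jil})_{i,l}$ and $\kappa(x)=\sum_{i<l}B_{il}x_ix_l$. Then $\kappa(x+y)=\kappa(x)+\kappa(y)+x^TBy$. Also $\Psi_{jk}=\kappa(a_k)$, where $a_k$ is column $k$ of $A$. By (\ref{AP}), $AB=r_jI+\mathbf e_jr^T$, where $\mathbf e_j$ is the $j$th unit column vector. As $r^TA=0$, we get $ABA=r_jA$. Now $\sum_kr_ka_k=Ar=0$, so
$$
0=\kappa\Big(\sum_kr_ka_k\Big)=\sum_kr_k^2\,\kappa(a_k)+\sum_{k<l}r_kr_l\,(ABA)_{kl}=(\Psi r^{(2)})_j+r_jh .\qedhere
$$
\end{proof}

\begin{lemma}\label{vanish}
We have $G(0)=1$, and $G(M)=0$ whenever $M$ has rank at least $m-1$.
\end{lemma}
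\begin{proof}
For $M=0$, all of $r$, $\Psi$ and $h$ are zero, so $G(0)=1$.

Let $M$ have rank at least $m-1$. Then $A=M+uu^T$ has rank at least $m-2$. An alternating matrix has even rank and $m$ is odd, so $A$ has rank $m-1$. A symmetric matrix of rank $m-1$ has a nonsingular principal submatrix of order $m-1$. Thus $r\ne0$ by Lemma \ref{pf}(a). Since $Ar=0$ and $r^TA=0$, the sequence
$$
0\longrightarrow\F_q\xrightarrow{\ r\ }\F_q^m\xrightarrow{\ A\ }\F_q^m\xrightarrow{\ r^T}\F_q\longrightarrow0
$$
is exact. On its four spaces, from left to right, consider the maps
$$
\phi_3(x)=hx^2,\qquad\phi_2(x)=\Psi x^{(2)},\qquad\phi_1(x)=Dx^{(2)},\qquad\phi_0(x)=x^2 .
$$
They commute with the arrows. Indeed, Lemma \ref{ident} gives $\phi_2(rx)=r\phi_3(x)$ and $\phi_1(Ax)=A\phi_2(x)$, and clearly $\phi_0(r^Tx)=r^T\phi_1(x)$. Their $e$th iterates are $\F_q$-linear, with matrices
$$
h^{q-1},\qquad\Psi\,\Psi^{(2)}\cdots\Psi^{(2^{e-1})},\qquad D^{q-1},\qquad 1 .
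$$
For a linear endomorphism of an exact sequence, the alternating sum of the traces is zero. In characteristic two this sum is $G(M)$.
\end{proof}

\begin{lemma}\label{small}
For all $j,k$ we have $\rk(r_j)\le2^{m-1}$ and $\rk(\Psi_{jk})\le5\cdot2^m$.
\end{lemma}
\begin{proof}
The bilinear form $(f,g)\mapsto\tau(z_jfg)$ on $R$ has rank $2^{m-1}$. So for any maps $f,g:\Sym(m,q)\to R$, the matrix
\begin{equation}\label{pairing}
\Big(\tau\big(z_j\,f(M')\Pi(M')\,g(M'')\Pi(M'')\big)\Big)_{M',M''}
\end{equation}
has rank at most $2^{m-1}$. We have $r_j=\tau(z_j\Pi(M))$, so the first claim follows from Lemma \ref{pf}(b).

For a linear form $\xi=\sum_i\xi_iz_i$, put $\xi^{[2]}=\sum_{i<l}\xi_i\xi_lz_iz_l$. Then
$$
(\xi+\eta)^{[2]}=\xi^{[2]}+\eta^{[2]}+\xi\eta,\qquad (c\,\xi)^{[2]}=c^2\xi^{[2]}\quad(c\in\F_q).
$$
Let $\xi(M)=\sum_iA_{ik}z_i$ and $\eta(M)=\sum_iu_iz_i$. By definition, $\Psi_{jk}=\tau\big(z_j\,\xi(M)^{[2]}\,\Pi(M)\big)$. Since $A=M+uu^T$ and $u$ is additive,
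$$
\xi(M'+M'')=\xi(M')+\xi(M'')+u_k(M')\,\eta(M'')+\eta(M')\,u_k(M'') .
$$
Hence $\xi(M'+M'')^{[2]}$ is a sum of $4+6$ products $f(M')g(M'')$. So the matrix of $\Psi_{jk}$ is a sum of ten matrices of the form (\ref{pairing}).
\end{proof}

To treat $h$, we use the complete graph on $\{0\}\cup[m]$. For $i,j\in[m]$, the edge $\{i,j\}$ has weight $M_{ij}$ and the edge $\{0,i\}$ has weight $u_i$. All these weights are additive in $M$. For a subgraph $\Gamma$, let $M^\Gamma$ be the product of the weights of its edges. For $S\subseteq[m]$, let $S\setminus\Gamma$ be the set of elements of $S$ that are not vertices of $\Gamma$. A cycle, of length at least $3$, is called \emph{admissible} if it passes through $0$ or has odd length.

\begin{lemma}\label{cycles}
We have
$$
h=\sum_{C\ \mathrm{admissible}}M^C\det M_{[m]\setminus C}+\sum_{i<j}M_{ii}M_{jj}\det M_{[m]\setminus\{i,j\}} .
$$
\end{lemma}
\begin{proof}
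Let $i\ne j$. We first show that
\begin{equation}\label{paths}
r_ir_j=\sum_\Gamma M^\Gamma\det M_{[m]\setminus\Gamma},
\end{equation}
where $\Gamma$ runs over the paths from $i$ to $j$ that pass through $0$ or have even length.

The product $r_ir_j$ is a sum over pairs $(\mu,\nu)$, where $\mu$ is a matching of $[m]\setminus\{i\}$ and $\nu$ is a matching of $[m]\setminus\{j\}$. Superpose $\mu$ and $\nu$. A component that contains neither $i$ nor $j$ is of one of three kinds:
\begin{itemize}
\item a block common to $\mu$ and $\nu$;
\item an alternating cycle of length at least $4$;
\item an alternating path on at least two vertices, with a singleton at each end.
\end{itemize}
If a component of the second or third kind occurs, take the one with the least vertex and exchange $\mu$ and $\nu$ on it. This is an involution that preserves weights and has no fixed points, so all such terms cancel.

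In a remaining term, $i$ is covered only by $\nu$, and $j$ only by $\mu$. So either an alternating path of even length joins $i$ to $j$, or each of $i$ and $j$ starts an alternating path that ends in a singleton. In the second case the two paths, possibly without edges, join through $0$ into one path from $i$ to $j$ of the same weight. In both cases the path determines which of its blocks belong to $\mu$ and which to $\nu$. On the other vertices $\mu$ and $\nu$ agree, and the sum over them is the determinant in (\ref{paths}) by Lemma \ref{pf}(a). This proves (\ref{paths}).

Now insert (\ref{paths}) into $h=\sum_{i<j}(M_{ij}+u_iu_j)r_ir_j$. The factor $M_{ij}$ closes $\Gamma$ to a cycle. In this way an odd cycle $C$ that avoids $0$ arises $|C|$ times, and a cycle $C$ through $0$ arises $|C|-2$ times, where $|C|$ is the length. If $\Gamma$ avoids $0$, the factor $u_iu_j$ closes it to a cycle through $0$ of even length, and each such cycle arises once. So every admissible cycle arises an odd number of times, and no other cycle arises.

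There remain the terms $u_iu_jM^\Gamma$ in which $\Gamma$ passes through $0$. They correspond to unordered pairs of disjoint nonempty sequences of distinct vertices in $[m]$. A sequence $v_1,\ldots,v_s$ has weight $u_{v_1}M_{v_1v_2}\cdots M_{v_{s-1}v_s}u_{v_s}$, which does not change under reversal. If some sequence has $s\ge2$, reverse the one among these that contains the least vertex. This cancels all terms except those in which both sequences have one vertex. Those terms give the second sum in the lemma.
\end{proof}

\begin{lemma}\label{big}
We have $\rk(h)\le\frac14(2+\sqrt2)^{m+1}+m2^{m-1}+2^m+1$.
\end{lemma}
\begin{proof}
Substitute $M=M'+M''$ in Lemma \ref{cycles}. Expand every edge weight as a sum of two weights, and every determinant by Lemma \ref{pf}(b). We call the contributions of $M'$ red and those of $M''$ blue. A term of the first sum then consists of an admissible cycle $C$, a colouring of its edges, and a colouring of the vertices of $[m]\setminus C$.

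Let $W$ be the set of vertices of $C$ that meet one red and one blue edge, and let $k=|W\cap[m]|$. The size of $W$ is even, so $0\in W$ if and only if $k$ is odd. Give each other vertex of $C$ in $[m]$ the colour of its two edges. Let $S$ and $\bar S$ be the sets of red and blue vertices in $[m]\setminus W$. We group the terms by the pair $(W,S)$. For each $k$ there are $\binom mk2^{m-k}$ groups, and we bound the rank of each group as a matrix in $M',M''$.

\emph{Case $k=0$.} Here $C$ has one colour, so the group has the form
\begin{equation}\label{kzero}
a(M')\det M''_{\bar S}+\det M'_S\;b(M'')
\end{equation}
and rank at most $2$. We include the second sum of Lemma \ref{cycles} in these groups. Its terms in which $M_{ii}$ and $M_{jj}$ have the same colour are of the form (\ref{kzero}). Its other terms add up to $\sum_S\ell_S(M')\,\ell_{\bar S}(M'')$, where $\ell_S(M)=\sum_{i\in S}M_{ii}\det M_{S\setminus\{i\}}$. A matching of $S$ has $|S|$ singletons modulo $2$, so $\ell_S(M)=|S|\det M_S$. Since $|S|+|\bar S|=m$ is odd, $|S|\,|\bar S|$ is even, and these other terms add up to zero.

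Now let $k\ge1$. The red edges of $C$ form a system $\Gamma$ of vertex-disjoint paths. The set of their ends is $W$, and their inner vertices lie in $S\cup\{0\}$. The system pairs up $W$, say by the partition $\alpha$, and the red part of the term is $M'^{\,\Gamma}\det M'_{S\setminus\Gamma}$. In the same way the blue edges form a system with inner vertices in $\bar S\cup\{0\}$ and a partition $\gamma$ of $W$.

Conversely, take a red system and a blue system that do not both have $0$ as an inner vertex. They form a single cycle if and only if $H_{|W|}(\alpha,\gamma)=1$. The only exception is when $|W|=2$ and both systems consist of one edge, which gives a doubled edge.

\emph{Case $k$ odd.} Here $0\in W$, so every cycle obtained is admissible. Let $f_\alpha(M')$ be the sum of the red parts over all systems with partition $\alpha$, and define $g_\gamma(M'')$ in the same way for blue. For $k\ge3$ the group equals
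$$
\sum_{\alpha,\gamma}H_{k+1}(\alpha,\gamma)\,f_\alpha(M')\,g_\gamma(M''),
$$
which has rank at most $2^{(k-1)/2}$ by Theorem \ref{ckn}. For $k=1$ we must remove the term of the doubled edge. This term is a single product, so the rank is at most $2$.

\emph{Case $k\ge2$ even.} Split the red systems with partition $\alpha$ into three classes: those that avoid $0$ and have an even number of edges, those that avoid $0$ and have an odd number of edges, and those that contain $0$. Let $f^{\mathrm e}_\alpha$, $f^{\mathrm o}_\alpha$, $f^{0}_\alpha$ be the corresponding sums of red parts. Define $g^{\mathrm e}_\gamma$, $g^{\mathrm o}_\gamma$, $g^{0}_\gamma$ in the same way. The cycle is admissible when exactly one of the two systems contains $0$, or when both avoid $0$ and their parities differ. This excludes the doubled edge. So the group is the sum over $\alpha,\gamma$ of $H_k(\alpha,\gamma)$ times
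\begin{align*}
&f^{\mathrm e}_\alpha g^{\mathrm o}_\gamma+f^{\mathrm o}_\alpha g^{\mathrm e}_\gamma+f^0_\alpha(g^{\mathrm e}_\gamma+g^{\mathrm o}_\gamma)+(f^{\mathrm e}_\alpha+f^{\mathrm o}_\alpha)g^0_\gamma\\
&\qquad=(f^{\mathrm e}_\alpha+f^{\mathrm o}_\alpha)(g^{\mathrm o}_\gamma+g^0_\gamma)+(f^{\mathrm o}_\alpha+f^0_\alpha)(g^{\mathrm e}_\gamma+g^{\mathrm o}_\gamma).
\end{align*}
By Theorem \ref{ckn}, its rank is at most $2\cdot2^{k/2-1}=2^{k/2}$.

Thus every group has rank at most $2^{\lfloor k/2\rfloor}$, with one more allowed when $k\le1$. Hence
$$
\rk(h)\le2^m+m2^{m-1}+\sum_{k=0}^m\binom mk2^{m-k}\,2^{\lfloor k/2\rfloor}.
$$
Since $2^{\lfloor k/2\rfloor}=\frac{2+\sqrt2}4(\sqrt2)^k+\frac{2-\sqrt2}4(-\sqrt2)^k$, the last sum equals
$$
\tfrac14(2+\sqrt2)^{m+1}+\tfrac14(2-\sqrt2)^{m+1},
$$
and its second term is less than $1$.
\end{proof}

\begin{theorem}\label{main}
Let $q=2^e$ and let $m\ge3$ be odd. Every $(m-1)$-code $X\subseteq\Sym(m,q)$, additive or not, satisfies
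$$
|X|\le\beta_m^{\,e}=\Big(\tfrac14(2+\sqrt2)^{m+1}+7m\,2^m\Big)^e .
$$
In particular, $|X|<q^{2m}/(q+1)$ if $m\ge9$, and $|X|<q^{m\log_2(2+\sqrt2)}<q^{1.772m}$ if $m\ge13$.
\end{theorem}
\begin{proof}
By Lemma \ref{vanish}, the matrix $\big(G(M'+M'')\big)_{M',M''\in X}$ is the identity. So $|X|\le\rk(G)$. The trace in (\ref{G}) is a sum of $m^e$ products
$$
\Psi_{j_0j_1}\Psi_{j_1j_2}^{\,2}\cdots\Psi_{j_{e-1}j_0}^{\,2^{e-1}} .
$$
By (\ref{rules}) and Lemma \ref{small},
\begin{align*}
\rk(G)&\le1+m\,(2^{m-1})^e+(5m\,2^m)^e+\rk(h)^e\\
&\le\big(1+m2^{m-1}+5m\,2^m+\rk(h)\big)^e .
\end{align*}
By Lemma \ref{big}, the last bracket is at most $\frac14(2+\sqrt2)^{m+1}+6m2^m+2^m+2\le\beta_m$.

The ratios $\beta_m/4^m$ and $\beta_m/(2+\sqrt2)^m$ decrease for $m\ge3$. We have $\beta_9<86064<4^9/3$ and $\beta_{13}<8057024<(2+\sqrt2)^{13}$. The last two claims follow, since $q+1\le3^e$ and $\log_2(2+\sqrt2)=1.7715\ldots$.
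\end{proof}

We now return to codebooks.

\begin{theorem}\label{maincode}
Let $m\ge3$ be odd and $K=2^m$.
\begin{itemize}
\item[(a)] A quadratic $(N,K)$ codebook with $I_{max}<2/\sqrt K$ satisfies
$$N\le(\beta_m+1)K=O(K^{2.772}).$$
\item[(b)] For every integer $n$ with $\beta_m<n\le4^m$, the least amplitude of a quadratic $((n+1)K,K)$ codebook is exactly $2/\sqrt K$.
\end{itemize}
\end{theorem}
\begin{proof}
If $I_{max}(\mathcal C_X)<2/\sqrt K$, then $X$ is an $(m-1)$-code by (\ref{corr}). So $|X|\le\beta_m$ by Theorem \ref{main}. This proves (a) and the lower bound in (b).

For the upper bound we use the classical forms of \cite{HKCSS94,S09}. Let $\tr_1^m$ be the absolute trace of $\F_{2^m}$, and take the symmetric bilinear forms
$$
\tr_1^m\big(axy+b(x^2y+xy^2)\big),\qquad a,b\in\F_{2^m}.
$$
They are closed under addition. For $(a,b)\ne(0,0)$, the radical consists of roots of the nonzero polynomial $b^2x^4+a^2x^2+bx$, so the corank is at most $2$. Their matrices therefore form an $(m-2)$-code of size $4^m$. By (\ref{corr}), any $n$ of them give a codebook of amplitude at most $2/\sqrt K$.
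\end{proof}

\begin{remark}
Theorem \ref{main} extends to polar spaces. Let $q=2^e$, let $m\ge3$ be odd, and let $Y$ be a set of generators of the symplectic polar space $W(2m-1,q)$ that pairwise meet in at most a point. The proportion of all generators that are disjoint from a given one is $\prod_{i=1}^m(1+q^{-i})^{-1}>2/5$. By averaging, some generator is disjoint from more than $\frac25|Y|$ members of $Y$. These members correspond to an $(m-1)$-code in $\Sym(m,q)$ \cite[Lemma 3.1]{CMP20}. Hence $|Y|<\frac52\beta_m^{\,e}$.
\end{remark}

A quadratic codebook of amplitude $\sqrt{2/K}$ can be larger than the optimal codebooks of \cite{HY17,QMT19}. The next result shows that for $m\ge3$ it cannot contain one of them. Here $m$ may be even or odd.

\begin{proposition}\label{extend}
Let $m\ge3$ and $K=2^m$, and let $\mathcal C_X$ be a quadratic $(K^2+K,K)$ codebook with $I_{max}(\mathcal C_X)=1/\sqrt K$. If $Q$ is a $\Z_4$-valued quadratic form with $\mathbf c_Q\notin\mathcal C_X$, then
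$$I_{max}(\mathcal C_X\cup\{\mathbf c_Q\})\ge2/\sqrt K .$$
\end{proposition}
\begin{proof}
The set $X$ is an $m$-code of size $2^m$, and the matrix $L$ of $Q$ is not in $X$. Suppose that the claim fails. By (\ref{corr}), $L+M$ has corank at most $1$ for every $M\in X$.

For $x\ne0$, the vectors $Mx$ with $M\in X$ are distinct, so exactly one of them equals $Lx$. Thus the kernels of the matrices $L+M$ partition the $2^m-1$ nonzero vectors. Each kernel contains at most one nonzero vector. So there is exactly one $M_0\in X$ for which $L+M_0$ is nonsingular.

Take $q=2$ in Section 2.3. The bilinear form $\tau(fg)$ on the $2^m$-dimensional space $R$ is nondegenerate, and $\tau(\Pi(M)\Pi(M'))=\det(M+M')$ by Lemma \ref{pf}. So the Gram matrix of the elements $\Pi(M)$, $M\in X$, is $J+I$, where $J$ is the all-one matrix of order $2^m$. Since $(J+I)^2=I$ over $\F_2$, these elements form a basis of $R$.

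Put $f=\Pi(L)+\Pi(M_0)+z^{[m]}$. For every $M\in X$,
$$
\tau(f\,\Pi(M))=\det(L+M)+\det(M_0+M)+1=0,
$$
because exactly one of the two determinants is $1$. Hence $f=0$. As $m\ge3$, this gives $\pi_S(L)=\pi_S(M_0)$ for all $S$ with $|S|\le2$. These values determine the matrix, so $L=M_0\in X$. This is a contradiction.
\end{proof}

\section{Conclusion}

For odd $m$ and $K=2^m$, a quadratic codebook with amplitude below $2/\sqrt K$ has $O(K^{2.772})$ codewords. This follows from the bound $\beta_m^{\,e}$ for $(m-1)$-codes in $\Sym(m,2^e)$ with $m$ odd, which is exponentially smaller than the earlier bounds as $m$ grows. Moreover, for $m\ge3$, an optimal $(K^2+K,K)$ quadratic codebook cannot be enlarged by a quadratic codeword without at least doubling its amplitude.

We have not determined the true order of growth. For odd $m\ge13$, the largest $(m-1)$-code in $\Sym(m,2)$ has between $2^{m+1}$ and $(2+\sqrt2)^m$ elements. It would be interesting to close this gap, and to decide whether codebooks outside the construction (\ref{codebook}) can have amplitude $\sqrt{2/K}$ and size of order $K^3$.

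\end{document}
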